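# A Few Balls Can Nearly Double the Embedding Dimension of a Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Volume regularization aims to reduce the latent dimension of an autoencoder to the embedding dimension of its dataset. Its authors model MNIST as a union of ten balls, and note that it is hard to predict how intersections change this dimension. We study the worst case over unions of smoothly embedded closed balls of dimension at most $d\ge2$. Two balls can require $\lfloor 3d/2\rfloor+1$ latent dimensions for exact continuous reconstruction. With at most $\lceil\log_2(d+2)\rceil+2$ balls, the requirement can reach $2d+1-\alpha(d)$, where $\alpha(d)$ counts the ones in the binary expansion of $d$. A generic linear encoder already achieves $2d+1$, so on these datasets no regularizer can save more than $\alpha(d)$ coordinates.

If the overlap of the balls is $n$-rectifiable, then $\max\{d+1,2n+3\}$ dimensions suffice for a continuous autoencoder. This is exactly sharp for two balls when $2n+3\le\lfloor3d/2\rfloor$, and for logarithmically many balls when $2n+3\le 2d-\alpha(d)$. The main construction refines Thom's realization theorem: every mod 2 homology class of degree $d$ is represented by a closed manifold with $\log_2d+O(1)$ charts, which may be disconnected. This count is optimal up to an additive constant.

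## 1 Introduction

A continuous autoencoder that reconstructs a dataset exactly embeds it in the latent space. The least possible latent dimension is therefore a topological invariant of the data, its *embedding dimension*. Chen, Diniz and Fuge [5] designed Least Volume (LV) to find this number. On MNIST they obtain between 8 and 13 dimensions for the individual digits, which behave like balls in their experiments, and about 19 for the whole dataset. They suggest that intersections between digits explain the increase, and observe that its size is hard to predict even for two manifolds [5, §8.4.1].

How much can a few intersecting balls cost? Every finite union of smooth $d$-balls embeds in $\mathbb R^{2d+1}$, and classical examples come close to this bound. But those examples have many pieces: the van Kampen–Flores complex has exponentially many simplices, and an even-dimensional real projective space needs $d+1$ charts. One might hope that a dataset with few classes, each of them a ball, can always be compressed much further.

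We show that it cannot, and we identify a quantity that does control the cost. Our contributions are:

1. We construct a union of at most $\lceil\log_2(d+2)\rceil+2$ smooth $d$-balls with embedding dimension at least $2d+1-\alpha(d)$. For example, thirteen balls of dimension 1024 can require 2048 latent dimensions, while 2049 always suffice.
2. We construct two smooth $d$-balls whose union has embedding dimension at least $\lfloor3d/2\rfloor+1$.
3. We prove the upper bound $\max\{d+1,2n+3\}$ for any finite union of smooth balls with $n$-rectifiable overlap. Two balls attain it if $2n+3\le\lfloor3d/2\rfloor$, and logarithmically many attain it if $2n+3\le2d-\alpha(d)$.
4. We determine, to within three, the number of charts needed to represent an arbitrary mod 2 homology class of degree $d$ by a closed manifold.

**Outline.** Section 2 defines the problem and states the main theorem. Section 3 proves the upper bound. Section 4 converts manifolds with few charts into datasets with few balls, and gives the two-ball example. Section 5 constructs manifolds with logarithmically many charts and completes the proof. Section 6 reviews related works, Section 7 returns to MNIST, and Section 8 lists what remains open.

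## 2 Embedding Problems for Unions of Balls

**Definition 1 (Embedding Dimension).** For a compact set $\mathcal X\subset\mathbb R^N$, let $\operatorname{emb}\mathcal X$ be the least $m$ for which there is a continuous injection $\mathcal X\to\mathbb R^m$.

By compactness and Tietze's theorem, this is also the least latent dimension of a continuous autoencoder $(e,g)$ with $g\circ e=\mathrm{id}$ on $\mathcal X$. A lower bound on $\operatorname{emb}\mathcal X$ thus applies to every errorless solution of the LV problem, whatever the Lipschitz constant of its decoder.

**Definition 2 (Union of Balls).** A *$(d,t)$-dataset* is a union of at most $t$ smoothly embedded closed balls in a Euclidean space, each of dimension at most $d$. Its *overlap* is the set of points lying in at least two of the balls. A set is *$n$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^n$ cover it.

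Every $(d,t)$-dataset satisfies the manifold hypothesis of [5]. Every countable union of smooth submanifolds of dimension at most $n$ is $n$-rectifiable.

Let $E(d,t)$ be the largest embedding dimension of a $(d,t)$-dataset. Let $E(d,t,n)$ be the largest among those with $n$-rectifiable overlap. Write $\alpha(d)$ for the number of ones in the binary expansion of $d$, and put
$$
t(d)=\lceil\log_2(d+2)\rceil+\begin{cases}1,&d\text{ odd},\\2,&d\text{ even}.\end{cases}
$$

**Theorem 3 (Main Theorem).** *Let $d\ge2$, $t\ge2$ and $n\ge0$ be integers.*

*(a) $E(d,2)\ge\lfloor3d/2\rfloor+1$.*

*(b) If $t\ge t(d)$, then $2d+1-\alpha(d)\le E(d,t)\le2d+1$.*

*(c) $E(d,t,n)\le\max\{d+1,2n+3\}$. Equality holds if $2n+3\le\lfloor3d/2\rfloor$. It also holds if $t\ge t(d)$ and $2n+3\le2d-\alpha(d)$.*

**Nomenclature.** Manifolds and triangulations are smooth. A *chart* of a $d$-manifold is an open subset, not necessarily connected, that is diffeomorphic to an open subset of $\mathbb R^d$. Homology and cohomology have coefficients in $\mathbb F_2$ unless stated otherwise. We write $w_i(M)$ and $\bar w_i(M)$ for the Stiefel–Whitney classes of the tangent and stable normal bundles.

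## 3 Thin Overlaps Cost at Most One Dimension

We begin with a standard general position lemma, in the style of [16].

**Lemma 4 (Generic Injectivity).** *Let $P\subset\mathbb R^N$ be $n$-rectifiable, let $m>2n$, and let $\beta:P\to\mathbb R^m$ be Lipschitz. Then $\beta+T$ is injective on $P$ for almost every linear map $T:\mathbb R^N\to\mathbb R^m$.*

*Proof.* Suppose $T(x-y)=\beta(y)-\beta(x)$ with $x,y\in P$ and $x_l\ne y_l$. This equation expresses column $l$ of $T$ as a locally Lipschitz function of $x$, $y$ and the other columns. The exceptional matrices are therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{2n+m(N-1)}$. These images are null in $\mathbb R^{mN}$. ∎

Taking $\beta=0$ and $n=d$ shows that almost every linear map to $\mathbb R^{2d+1}$ embeds a given $(d,t)$-dataset.

To improve on this, we first lay the balls out disjointly. We then draw the copies of each overlap point together, and record the time of the motion in one extra coordinate.

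**Theorem 5 (Overlap Bound).** *A $(d,t)$-dataset $\mathcal X$ with $n$-rectifiable overlap $A$ satisfies $\operatorname{emb}\mathcal X\le\max\{d+1,2n+3\}$.*

*Proof.* Put $q=\max\{d,2n+2\}$. Let $W\subset\mathbb R^q$ be a disjoint union of standard closed balls, one of the same dimension for each ball of $\mathcal X$. Let $\pi:W\to\mathcal X$ parametrize the balls. It is Lipschitz, and it is bi-Lipschitz on each component. Thus $P=\pi^{-1}(A)$ is compact and $n$-rectifiable. We may assume $P\ne\emptyset$, since otherwise $\pi$ is a homeomorphism.

By Lemma 4, some linear map to $\mathbb R^q$ is injective on $A$. Composing it with $\pi$ gives a Lipschitz map $\beta:P\to\mathbb R^q$ with the same fibres as $\pi|_P$.

*Step 1: moving the overlap.* Choose independent random $q\times q$ matrices $T_0,T_1,\dots$ with absolutely continuous laws and $\|T_j\|\le2^{-j}$. On $P$, put $f_0=T_0$ and $f_j=\beta+T_j$ for $j\ge1$. Almost surely $T_0$ is invertible. Since $q-1>2n$, Lemma 4 shows that almost surely the following also holds for every $j$ and $l$: the first $l-1$ coordinates of $f_{j+1}$, together with the last $q-l$ coordinates of $f_j$, are injective on $P$. Fix such matrices.

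Pass from $f_j$ to $f_{j+1}$ by linearly interpolating one coordinate at a time, in order. While coordinate $l$ moves, the other coordinates embed the compact set $P$. The required increment is therefore a continuous function of those coordinates, and it extends to $\mathbb R^{q-1}$ by Tietze's theorem. So the motion is induced by a path of shear homeomorphisms of $\mathbb R^q$. This is Klee's trick [11].

Concatenating these motions gives a continuous family of homeomorphisms $H_s$ of $\mathbb R^q$, for $s\ge0$, with $H_0=T_0$ and
$$
H_s|_P\longrightarrow\beta\quad\text{uniformly as }s\to\infty.\tag{1}
$$

*Step 2: stopping the other points.* By uniform continuity on the compact sets $[0,S]\times W$, there is a continuous function $\delta(s)>0$, strictly decreasing to zero, such that for $y,y'\in W$,
$$
|y-y'|\le\delta(s)\ \Longrightarrow\ |H_s(y)-H_s(y')|\le\frac1{1+s}.\tag{2}
$$
For $y\in W\setminus P$, define $s(y)$ by $\delta(s(y))=\min\{\delta(0),\operatorname{dist}(y,P)\}$. Set
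$$
F(y)=\begin{cases}\Big(H_{s(y)}(y),\ \dfrac1{1+s(y)}\Big),&y\notin P,\\[2mm] (\beta(y),0),&y\in P.\end{cases}
$$

This map is continuous off $P$, and its restriction to $P$ is continuous. Suppose $y\to p\in P$ from outside $P$, and let $p_y$ be a nearest point of $P$ to $y$. Then $s(y)\to\infty$ and $p_y\to p$. Applying (2) to $y,p_y$, and then (1), gives $F(y)\to F(p)$.

If $F(y)=F(y')$ and $y\notin P$, the last coordinate gives $y'\notin P$ and $s(y)=s(y')$, so $y=y'$. Hence $F$ has exactly the same fibres as $\pi$. It descends to a continuous injection $\mathcal X\to\mathbb R^{q+1}$. ∎

## 4 From Atlases to Datasets

### 4.1 What Stops an Encoder?

Part (i) of the next lemma is the classical Stiefel–Whitney obstruction [19]. Part (ii) follows by the constraint method of [3, 7]; compare [10].

**Lemma 6 (Forced Collisions).** *Let $M$ be a closed triangulated $d$-manifold with $\bar w_k(M)\ne0$.*

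*(i) Every continuous map $M\to\mathbb R^{d+k}$ identifies two points lying in disjoint simplices of $M$.*

*(ii) If $2n+3\le d+k$, so does every continuous map from the $(n+1)$-skeleton $K$ of $M$ to $\mathbb R^{2n+2}$.*

*Proof.* Let $\mathbb Z/2$ exchange the factors of $M\times M$, let $\Delta$ be the diagonal, and let $\eta$ generate $H^1(B\mathbb Z/2)$. We claim that $\eta^{d+k}$ is nonzero in the equivariant cohomology of $(M\times M)\setminus\Delta$.

Otherwise, the Gysin sequence gives $\eta^{d+k}=\Delta_!(p)$ for some $p\in H^*(M)[\eta]$ of degree $k$. Restricting to the diagonal yields
$$
\eta^{d+k}=p\cdot\sum_iw_i(M)\eta^{d-i}.
$$
After inverting $\eta$, we get $p=\sum_i\bar w_i(M)\eta^{k-i}$. So the coefficient of $\eta^0$ in $p$ is $\bar w_k(M)$. Forgetting the action now gives $\Delta_!(\bar w_k(M))=0$ in $H^*(M\times M)$. But $\Delta_!$ is Poincaré dual to the injective map $\Delta_*$. This contradiction proves the claim.

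Let $C$ be the union of all products $\sigma\times\tau$ of disjoint simplices. It is an equivariant deformation retract of $(M\times M)\setminus\Delta$ [19]. Restriction to the $m$-skeleton is injective on $H^m(C/(\mathbb Z/2))$, so $\eta^m\ne0$ on $C^{(m)}$ whenever $m\le d+k$. Every continuous map $C^{(m)}\to\mathbb R^m$ that changes sign under the exchange must therefore vanish somewhere. Otherwise $\eta$ would be pulled back from $\mathbb{RP}^{m-1}$.

For (i), apply this to $f(x)-f(y)$ with $m=d+k$. For (ii), extend $f$ continuously to $M$, take $m=2n+3$, and use
$$
(x,y)\longmapsto\big(f(x)-f(y),\ \operatorname{dist}(x,K)-\operatorname{dist}(y,K)\big).
$$
In a cell of dimension at most $2n+3$, one factor lies in $K$. At a zero of this map, both points therefore lie in $K$, and $f(x)=f(y)$. ∎

### 4.2 Every Chart Becomes a Ball

**Proposition 7.** *Suppose a closed $d$-manifold $M$ is covered by $t$ charts and has $\bar w_k(M)\ne0$. Then $E(d,t)\ge d+k+1$. Moreover, $E(d,t,n)\ge2n+3$ whenever $2n+3\le d+k$.*

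*Proof.* Embed $M$ in $\mathbb R^N$, and let $\varphi_i:U_i\to\mathbb R^d$ be the charts. Given compact sets $K_i\subset U_i$, we construct smooth closed $d$-balls $B_i$ with
$$
K_i\subset B_i,\qquad B_i\cap B_j=K_i\cap K_j\quad(i\ne j).\tag{3}
$$

Take a round ball $B\subset\mathbb R^d$ containing every $\varphi_i(K_i)$ in its interior. Choose a smooth map $\Phi_i:B\to\mathbb R^N$ that equals $\varphi_i^{-1}$ near $\varphi_i(K_i)$. Choose a smooth function $h_i\ge0$ on $B$ with zero set exactly $\varphi_i(K_i)$. Define
$$
F_i(y)=\big(\Phi_i(y);\,0,\dots,0,\ h_i(y)(1,y),\ 0,\dots,0\big)\in\mathbb R^N\times(\mathbb R^{d+1})^t,
$$
with $h_i(y)(1,y)$ in block $i$.

Where $h_i>0$, block $i$ is nonzero and determines $y$ smoothly. On the set where $h_i=0$, the map $\Phi_i$ is injective and has injective differential. Thus $F_i$ is a smooth embedding. The balls $B_i=F_i(B)$ satisfy (3), because a common point of two of them has every block zero.

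If the $K_i$ cover $M$, then $\bigcup_iB_i$ contains $M$, and Lemma 6(i) gives the first bound.

For the second, triangulate $M$ so finely that every simplex lies in a chart. Assign each $(n+1)$-simplex to exactly one chart containing it, and let $K_i$ be the union of those assigned to $U_i$. Then $\bigcup_iB_i$ contains the $(n+1)$-skeleton. By (3), its overlap lies in the $n$-skeleton and so is $n$-rectifiable. Lemma 6(ii) applies. ∎

**Remark 8.** Disjoint simplices of $M$ are separated by some distance $\varepsilon>0$. Below the stated latent dimensions, every continuous autoencoder therefore has error at least $\varepsilon/2$ at some data point. The lower bounds thus persist under small uniform reconstruction errors.

### 4.3 Two Balls Can Add Half the Dimension

**Proposition 9.** *For $d\ge2$ and $k=\lfloor d/2\rfloor$, some closed $d$-manifold covered by two charts has $\bar w_k\ne0$.*

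*Proof.* Embed $\mathbb{RP}^{k-1}$ in $\mathbb R^d$, with normal bundle $\nu$. Let $L$ be the tautological line bundle. The rank $d-k+1$ of $\operatorname{Hom}(L,\nu)$ exceeds the dimension of the base. This bundle therefore has a nowhere zero section, and $\nu\cong L\oplus\nu'$.

Let $\Lambda$ be the Möbius line bundle on $S^1$. Define $M$ to be the sphere bundle of
$$
\xi=(L\otimes\Lambda)\oplus\nu'\quad\text{over }S^1\times\mathbb{RP}^{k-1}.
$$
It is a closed $d$-manifold. Over an open arc $J\subset S^1$, it is $J\times S(\nu)$. This is diffeomorphic to a tubular neighbourhood of $\mathbb{RP}^{k-1}$ in $\mathbb R^d$ with its core removed. Two arcs thus give two charts covering $M$.

The tangent bundle of $M$ is stably the pullback of $\xi\oplus T\mathbb{RP}^{k-1}$, hence of $L\otimes\Lambda-L$. Write $a=w_1(L)$ and $s=w_1(\Lambda)$. Since $s^2=0$, the total class $\bar w(M)$ is the pullback of
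$$
\frac{1+a}{1+a+s}=1+s(1+a+\dots+a^{k-1}).
$$
Finally, $\operatorname{rank}\xi>k$, so the sphere bundle has a section and pullback to $M$ is injective. Hence $\bar w_k(M)=sa^{k-1}\ne0$. ∎

For $d=2$ this manifold is the Klein bottle, covered by two annuli.

## 5 Manifolds with Logarithmically Many Charts

Products of projective spaces have nonzero classes $\bar w_k$ with $k$ close to $d$. Any manifold that maps onto such a product with odd degree inherits this property. We will find one with a very small atlas.

There are three steps. We first represent the fundamental class by a manifold whose stable tangent bundle is a sum of $r\approx\log_2d$ line bundles. We then replace it by a manifold whose tangent bundle is stably trivial on each of $r+1$ open sets. Finally, we turn this cover into an atlas.

### 5.1 A Few Line Bundles Carry Every Homology Class

The first step comes from known stable homotopy theory. The summand used below is studied by Mitchell and Priddy [15], Takayasu [17], and Kashiwabara and Zare [9]. We give the derivation in the form we need.

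Let $V=(\mathbb Z/2)^r$ and $S=H^*(BV)=\mathbb F_2[x_1,\dots,x_r]$. The group $G=GL_r(\mathbb F_2)$ acts on $S$ by substitutions. Let $\mathfrak S_r\subset G$ be the permutations. Let $\mathfrak B\subset G$ consist of the substitutions that add to each $x_i$ a linear combination of $x_1,\dots,x_{i-1}$. We cite two facts, both found in [15].

- Steinberg's element $[G:\mathfrak B]^{-1}\big(\sum_{\pi\in\mathfrak S_r}\operatorname{sgn}(\pi)\pi\big)\big(\sum_{b\in\mathfrak B}b\big)$ is an idempotent of $\mathbb Z_{(2)}[G]$.
- If $\mathbf e$ is its reduction mod 2, then $\mathbf eS$ has Poincaré series $z^{2^r-1-r}\prod_{i=1}^r(1-z^{2^i-1})^{-1}$.

Let $\omega_i$ be the product of all nonzero linear forms in $x_1,\dots,x_i$, with $\omega_0=1$. Put $\omega=\omega_r$ and $u=(x_1\cdots x_r)^{-1}\in\omega^{-1}S$. The Steenrod algebra $\mathcal A$ acts on $\omega^{-1}S$ by the Cartan formula, and this action commutes with $G$. In particular, $Sq^j(x_i^{-1})=x_i^{j-1}$.

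**Lemma 10.** *The map $\theta\mapsto\theta u$ sends $\mathcal A$ onto $\mathbf e(\omega^{-1}S)$. It is injective on operations of degree at most $2^{r+1}-2$.*

*Proof.* We first check that $\mathbf eu=u$. The polynomial $\prod_v(X+v)$, with $v$ ranging over the span of $x_1,\dots,x_{i-1}$, is additive in $X$. Its derivative is therefore the constant $\omega_{i-1}$, and its value at $x_i$ is $\omega_i/\omega_{i-1}$. Taking logarithmic derivatives gives
$$
\sum_{b\in\mathfrak B}bu=\prod_{i=1}^r\sum_v\frac1{x_i+v}=\frac{\omega_1\cdots\omega_{r-1}}{\omega}.
$$
Let $\omega^{(j)}$ be the product of the nonzero linear forms not involving $x_j$. By induction on $r$,
$$
\sum_{\pi\in\mathfrak S_r}\pi(\omega_1\cdots\omega_{r-1})=\sum_{j=1}^r\frac{x_j(\omega^{(j)})^2}{x_1\cdots x_r}=\frac{\omega}{x_1\cdots x_r}.
$$
The first equality groups permutations by $\pi(r)=j$ and uses the inductive hypothesis. The second expands Moore's determinant $\omega=\det(x_i^{2^{l-1}})_{i,l}$. Hence $\mathbf eu=u$, and $\mathcal Au\subset\mathbf e(\omega^{-1}S)$.

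Next let $I=(i_1,\dots,i_r)$ be admissible, meaning $i_j\ge2i_{j+1}$, with trailing zeros allowed. We claim that the lexicographically leading monomial of $Sq^Iu$ is $\prod_jx_j^{i_j-1}$. Induct on the number of nonzero entries, the case $I=0$ being clear.

Write $I=(i_1,I')$. By induction, the exponent of $x_1$ in $Sq^{I'}u$ is at most $i_2-1$. Applying $Sq^{i_1}$ can raise a nonnegative exponent only to $2i_2-2<i_1-1$. The exponent $-1$ becomes at most $i_1-1$, with equality only when the whole operation acts on $x_1$. The coefficient of $x_1^{i_1-1}$ in $Sq^Iu$ is thus $Sq^{I'}(x_2\cdots x_r)^{-1}$. Applying the inductive hypothesis in $r-1$ variables proves the claim.

These classes $Sq^Iu$ are therefore independent, and their span has Poincaré series $z^{-r}\prod_{i=1}^r(1-z^{2^i-1})^{-1}$. Since $\omega$ is $G$-invariant of degree $2^r-1$, this is also the series of $\mathbf e(\omega^{-1}S)=\omega^{-1}\mathbf eS$. Surjectivity follows.

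For injectivity, recall that the admissible monomials form a basis of $\mathcal A$. Those with more than $r$ nonzero entries have degree at least $2^{r+1}-1$. ∎

**Proposition 11.** *Let $Y$ be a CW complex, let $r\ge1$, and let $d\le2^{r+1}-2$. Every $\zeta\in H_d(Y)$ equals $f_*[M]$ for some map $f:M\to Y$ from a closed $d$-manifold whose tangent bundle is stably a sum of $r$ line bundles.*

*Proof.* Localize all spectra at 2. Let $\rho$ be the reduced real regular representation of $V$, which is the sum of its nontrivial characters. The Thom spectrum $BV^{-\rho}$ has cohomology $\omega^{-1}S$ as an $\mathcal A$-module. Since $\rho$ extends to $V\rtimes G$, the group $G$ acts on this spectrum, inducing the substitutions in cohomology.

Steinberg's idempotent, transported by inversion to account for contravariance, splits off a summand $D$ of $\Sigma^rBV^{-\rho}$ with
$$
H^*(D)=\Sigma^r\mathbf e(\omega^{-1}S).
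$$

Let $L_i$ be the line bundle on $BV$ with first Stiefel–Whitney class $x_i$. The zero section of the complement of $L_1\oplus\dots\oplus L_r$ in $\rho$ gives the middle arrow in
$$
D\longrightarrow\Sigma^rBV^{-\rho}\longrightarrow R:=\Sigma^rBV^{-(L_1\oplus\dots\oplus L_r)}\longrightarrow H\mathbb F_2.\tag{4}
$$
The last arrow is the Thom class. The complement has Euler class $\omega/(x_1\cdots x_r)$, so the composite represents $u$.

Let $Q$ be the cofibre of this composite. By Lemma 10, $H^j(Q)=0$ for $j\le2^{r+1}-2$. The spectrum $Q$ is bounded below, and its integral homology is finitely generated over $\mathbb Z_{(2)}$ in each degree. By the universal coefficient and Hurewicz theorems, it is $(2^{r+1}-2)$-connected.

Thus $\pi_d(Q\wedge Y_+)=0$, and $\pi_d(D\wedge Y_+)\to H_d(Y)$ is onto. By (4), so is $\pi_d(R\wedge Y_+)\to H_d(Y)$. The same holds for $R$ before localization, since clearing an odd denominator does not change a mod 2 class.

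The Pontryagin–Thom theorem identifies the unlocalized group $\pi_d(R\wedge Y_+)$ with a bordism group. Its elements are represented by maps $(h,f):M\to BV\times Y$ with $TM$ stably isomorphic to $\bigoplus_ih^*L_i$. The Thom class sends such an element to $f_*[M]$. ∎

### 5.2 Each Line Bundle Costs One Open Set

Even one line bundle on a $d$-manifold may need $d+1$ trivializing open sets. We avoid this cost by changing the manifold. Each $L_i$ is replaced by a difference of two line bundles that agree away from one cut in a circle, as in Proposition 9.

**Lemma 12 (Untwisting).** *Let $M$ be a closed $d$-manifold with $TM$ stably isomorphic to a sum of line bundles $L_1\oplus\dots\oplus L_r$. There are a closed $d$-manifold $M'$ and a map $p:M'\to M$ with $p_*[M']=[M]$, such that $M'$ is covered by $r+1$ open sets on which $TM'$ is stably trivial.*

*Proof.* On $M\times(S^1)^r$, let $\Lambda_i$ be the Möbius bundle of circle $i$. Let $M'$ be the zero set of a transverse section of $\bigoplus_iL_i\otimes\Lambda_i$, and let $p$ be the projection. Then $M'$ is closed and has dimension $d$.

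Write $a_i=w_1(L_i)$ and $s_i=w_1(\Lambda_i)$. Every $\mu\in H^d(M)$ satisfies $\mu a_i=0$, so
$$
\langle p^*\mu,[M']\rangle=\Big\langle\mu\prod_i(a_i+s_i),\,[M\times(S^1)^r]\Big\rangle=\langle\mu,[M]\rangle.
$$
Hence $p_*[M']=[M]$.

The normal bundle of $M'$ in the product is $\bigoplus_iL_i\otimes\Lambda_i$. Stably, we therefore have
$$
TM'=\sum_{i=1}^r(L_i-L_i\otimes\Lambda_i).\tag{5}
$$
Choose distinct points $c_0,\dots,c_r\in S^1$. Let $U_j\subset M'$ be the open set where no circle coordinate equals $c_j$. These sets cover $M'$, because $r$ coordinates cannot take all $r+1$ values. Every $\Lambda_i$ is trivial on $U_j$, so (5) vanishes there. ∎

### 5.3 Trivializations Become Charts

**Lemma 13.** *Let $d\ge2$. Suppose a closed $d$-manifold $M$ is covered by open sets $U_0,\dots,U_r$ on which $TM$ is stably trivial. Then $M$ is covered by $r+2$ charts if $d$ is odd, and by $r+3$ charts if $d$ is even.*

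*Proof.* Let $t$ be the asserted number of charts. We find $t$ subcomplexes of dimension below $d/2$, embed a neighbourhood of each in $\mathbb R^d$, and enlarge these neighbourhoods to a cover.

*Step 1: the subcomplexes.* Triangulate $M$ so finely that the closed star of each vertex $v$ lies in some $U_{i(v)}$. For a simplex $\sigma$, put
$$
i(\sigma)=\max_{v\in\sigma}i(v),\qquad b(\sigma)=\left\lfloor\frac{\dim\sigma}{\lceil d/2\rceil}\right\rfloor.
$$
Then $\sigma\subset U_{i(\sigma)}$ and $0\le i(\sigma)+b(\sigma)\le t-1$. In the barycentric subdivision, let $P_j$ be the full subcomplex spanned by the barycentres with $i(\sigma)+b(\sigma)=j$.

Both $i$ and $b$ are nondecreasing under inclusion of faces. They are therefore both constant on each simplex of $P_j$, and hence on each component. It follows that $\dim P_j\le\lceil d/2\rceil-1<d/2$, and that each component lies in some $U_i$. So $TM|_{P_j}$ is stably trivial. Its rank exceeds $\dim P_j$, so it is trivial.

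*Step 2: embedding a neighbourhood.* Let $\lambda_j$ be the piecewise linear function equal to one on the vertices of $P_j$ and zero on the other vertices of the subdivision. Then $\sum_j\lambda_j=1$ and $P_j=\{\lambda_j=1\}$. The open set $\{\lambda_j>0\}$ deformation retracts onto $P_j$. It is therefore parallelizable and has no closed component. By Hirsch's theorem [8], every such $d$-manifold immerses in $\mathbb R^d$.

Regard $M$ as a submanifold of some $\mathbb R^N$. Since $2\dim P_j<d$, Lemma 4 lets us add an arbitrarily small linear map to this immersion and make it injective on $P_j$. It remains an immersion along the compact set $P_j$, so it embeds a neighbourhood of $P_j$. Thus $\{\lambda_j>1-\varepsilon\}$ is a chart for some $0<\varepsilon<1/2$.

*Step 3: enlarging the neighbourhood.* Consider the compact set $C=\{1/(t+1)\le\lambda_j\le1-\varepsilon\}$. For $x\in C$, the function $\lambda_j$ is nonconstant on the smallest simplex of the subdivision containing $x$. Choose a vector tangent to this simplex along which $\lambda_j$ increases. Every smooth piece of $\lambda_j$ meeting $x$ has the same positive derivative along this vector. The vector therefore extends to a smooth local field along which all these pieces increase.

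A partition of unity gives a smooth vector field on $M$ along whose flow $\lambda_j$ never decreases, and increases at a uniformly positive rate on $C$. For a large time, this flow is a diffeomorphism carrying $\{\lambda_j>1/(t+1)\}$ into $\{\lambda_j>1-\varepsilon\}$. Hence the $t$ sets $\{\lambda_j>1/(t+1)\}$ are charts. They cover $M$ because $\sum_j\lambda_j=1$. ∎

### 5.4 How Many Charts Does a Homology Class Need?

**Theorem 14 (Realization with Few Charts).** *Let $d\ge2$. Every mod 2 homology class of degree $d$ in a CW complex is represented by a closed manifold covered by $t(d)$ charts. Conversely, there is a class of degree $d$ for which every representing manifold needs at least $\lfloor\log_2(d+2)\rfloor$ charts.*

*Proof.* For the upper bound, take $r=\lceil\log_2(d+2)\rceil-1$ and apply Proposition 11, Lemma 12 and Lemma 13 in turn.

For the lower bound, take $r=\lfloor\log_2(d+2)\rfloor-1$ and $m=d-(2^{r+1}-2)\ge0$. Let $Y=(\mathbb{RP}^\infty)^r\times(S^1)^m$, and let $\gamma$ be the top class of the torus.

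The Milnor operations $Q_j$ are commuting derivations, with $Q_jx=x^{2^{j+1}}$ on classes of degree one. For $\theta=Q_0\cdots Q_{r-1}$ and $y=x_1\cdots x_r\gamma$, we obtain
$$
\theta y=\det\big(x_i^{2^l}\big)_{1\le i,l\le r}\,\gamma\ne0\quad\text{in }H^d(Y).
$$
Choose $\zeta\in H_d(Y)$ with $\langle\theta y,\zeta\rangle=1$, and suppose $f_*[M]=\zeta$.

Let $U$ be the Thom class of the normal bundle of $M$, and write $\theta U=cU$. The fundamental class of the normal Thom space is spherical, so it annihilates the image of every $Q_j$. Using the derivation rule to move the operations onto $U$ one at a time gives
$$
1=\langle\theta f^*y,[M]\rangle=\langle c\,f^*y,[M]\rangle.
$$
Thus $c\ne0$.

Let $p_l$ be the $l$th power sum of the Stiefel–Whitney roots of the normal bundle. The splitting principle gives
$$
Q_jU=p_{2^{j+1}-1}U,\qquad Q_ip_{2^{j+1}-1}=(p_{2^i+2^j-1})^2.
$$
Each $Q_i$ also kills squares. By induction, $c$ is a sum of products of $r$ characteristic classes of positive degree.

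Every such class vanishes on every chart. If $r$ charts covered $M$, we could lift the $r$ factors to cohomology relative to the respective charts. Their product would come from $H^*(M,M)=0$. This would give $c=0$, so at least $r+1$ charts are needed. ∎

### 5.5 Proof of the Main Theorem

Part (a) follows from Propositions 7 and 9.

For (b), the upper bound follows from Lemma 4. For the lower bound, write $d=\sum_{i\in J}2^i$ in binary, and put $Y=\prod_{i\in J}\mathbb{RP}^{2^i}$ and $k=d-\alpha(d)$. We have
$$
\bar w(\mathbb{RP}^{2^i})=(1+a)^{-2^i-1}=1+a+\dots+a^{2^i-1},
$$
so $\bar w_k(Y)\ne0$. Choose $y\in H^{d-k}(Y)$ with $\langle\bar w_k(Y)y,[Y]\rangle=1$.

Theorem 14 gives a closed $d$-manifold $M$ with $t(d)$ charts and a map $f:M\to Y$ with $f_*[M]=[Y]$. On any closed $d$-manifold, multiplication by $\bar w_k$ on $H^{d-k}$ equals the conjugate Steenrod operation $\chi(Sq^k)$. This is the normal-bundle form of Wu's formula. By naturality,
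$$
\langle\bar w_k(M)f^*y,[M]\rangle=\langle\chi(Sq^k)y,f_*[M]\rangle=1.
$$
Hence $\bar w_k(M)\ne0$, and Proposition 7 gives $E(d,t(d))\ge2d+1-\alpha(d)$.

For (c), the upper bound is Theorem 5. In the two stated ranges, Proposition 7 gives $E(d,t,n)\ge2n+3$, using the manifolds from (a) and (b) respectively.

It remains to see that $E(d,t,n)\ge d+1$. Take two $d$-balls that meet only at their centres. By invariance of domain, an embedding in $\mathbb R^d$ would send the first ball onto a neighbourhood of the image of the centre. That neighbourhood would also contain images of other points of the second ball, contradicting injectivity. ∎

## 6 Related Works

Batson et al. [1] and Kvalheim and Sontag [12] study topological obstructions to autoencoding. The latter also show that low-dimensional autoencoders can succeed after a set of small measure is discarded. Our lower bounds accordingly concern exact or uniform reconstruction. Brown et al. [4] give empirical support for modelling image data by a union of manifolds. The question studied here comes from the MNIST analysis in [5].

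The bound $2d+1$ goes back to Menger and Nöbeling, and the van Kampen–Flores complex attains it. Products of projective spaces are the classical examples with $\bar w_{d-\alpha(d)}\ne0$. Massey [14] proved that the normal classes of higher degree vanish on every closed $d$-manifold. Our construction thus retains the strongest possible obstruction of this kind while using logarithmically many pieces, as Table 1 shows.

*Table 1: Examples that force a large embedding dimension.*

| Example | Pieces of dimension $d$ | Embedding dimension |
|---|---|---|
| van Kampen–Flores complex | $\binom{2d+3}{d+1}$ simplices | $2d+1$ |
| $\mathbb{RP}^d$, $d$ a power of two | $d+1$ charts | $2d$ |
| Theorem 3(a) | 2 balls | $\ge\lfloor3d/2\rfloor+1$ |
| Theorem 3(b) | $\le\lceil\log_2(d+2)\rceil+2$ balls | $\ge2d+1-\alpha(d)$ |

Berstein and Hopkins [2] study the least number of Euclidean charts of a given manifold. We instead vary the manifold within a homology class. Thom [18] proved that every mod 2 class is represented by a manifold. Grant and Szűcs [6] study restrictions on the singularities of the representing map, whereas Theorem 14 restricts the atlas of its domain.

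The homotopy theory in §5.1 is not new. The algebra is that of Mitchell and Priddy [15]. Building on Takayasu [17], Kashiwabara and Zare [9] identify the summand $D$ and relate it to Madsen–Tillmann spectra. Our contribution there is the passage from this summand to small atlases, and from those to unions of few balls.

Makarychev and Makarychev [13] show that a union of two metric subspaces that embed bi-Lipschitzly in $\mathbb R^a$ and $\mathbb R^b$ embeds bi-Lipschitzly in $\mathbb R^{a+b+1}$. For $a=b=d\ge2$, Theorem 3(a) shows that their target dimension cannot be lowered to $\lfloor3d/2\rfloor$, even if only a topological embedding is required.

## 7 What Would the MNIST Measurements Imply?

Suppose that MNIST is a finite union of smooth closed balls of dimension at most 13, and that the estimate 19 from [5] is its true embedding dimension. Both assumptions are empirical. Under them, our results have three consequences.

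- **The digits must overlap substantially.** A 7-rectifiable overlap would allow an embedding in $\mathbb R^{17}$. So if the overlap is a countable union of submanifolds, one of them has dimension at least 8. Contacts along points, curves or surfaces could account for at most 14 dimensions.
- **An overlap of dimension 8 is enough.** Theorem 3(c) gives $E(13,2,8)=19$, so two 13-dimensional balls can already produce the observed value.
- **The dimensions of the digits do not guarantee a value as low as 19.** Since $t(13)=5$ and $\alpha(13)=3$, five balls of dimension 13 can require 24 latent dimensions.

## 8 Conclusion

We have studied how far an exact continuous autoencoder can compress a union of smooth balls.

- Logarithmically many $d$-balls can leave at most $\alpha(d)$ coordinates to be saved relative to a generic linear encoder. When $d$ is a power of two, at most one can be saved.
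- An $n$-rectifiable overlap limits the embedding dimension to $\max\{d+1,2n+3\}$. This is the exact worst case in the ranges of Theorem 3(c).

The results leave two matters open.

- *A fixed number of balls.* For two balls, we only locate the worst case between $\lfloor3d/2\rfloor+1$ and $2d+1$. The lower bound in Theorem 14 concerns arbitrary homology classes. It does not show that a logarithmic number of balls is necessary in Theorem 3(b).
- *Lipschitz decoders.* Our lower bounds apply to them. The upper bound in Theorem 5 concerns the topological embedding dimension defined in [5], and we do not claim that its decoder is Lipschitz.
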